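# Lower Bounds for Quantized Compressive Least Squares and the Suboptimality of Lloyd-Max at Fixed Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized compressive least squares fits a linear model to $k$ Gaussian projections of unit-norm data, each stored with $b$ bits. Li and Li bounded its approximation error by $O(1/k)$ and recommended the Lloyd-Max quantizer. We study how far both conclusions can be improved by monotone scalar quantizers. When the rank of the design is unrestricted, their bound is asymptotically attained. For designs of fixed rank $m+1\ge3$ and $k\ge C_mb$, the best worst-case error is of order $4^{-b}k^{-1-1/m}$, up to a factor $b^{1/m}$ and constants depending on $m$. In the same range, the Lloyd-Max error has exact order $2^{-b}k^{-1}(2^b+k^{1/m})^{-1}$. Hence, once $k\ge C_m2^{bm}$, minimizing distortion costs a factor exponential in $b$. The better quantizer concentrates its borders near zero.

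## 1 Introduction

Compressive least squares replaces a design matrix by $k$ random projections of its rows before running ordinary least squares (OLS) [14, 10, 20]. Li and Li [11] analyzed the quantized version (QCLS), in which each projection is stored with $b$ bits. For the Lloyd-Max (LM) quantizer [13, 16], they bounded the excess risk by a noise term plus an approximation term of order $1/k$. Their bound is expressed through the distortion, and they proposed LM as the default quantizer for regression.

That analysis tests a single coefficient vector, proportional to the projected true parameter. OLS can also cancel quantization errors across columns. Low-rank designs isolate this effect: without quantization their approximation error is zero as soon as $k$ reaches the rank, so all remaining error is due to the quantizer.

The closest earlier results concern networks with fixed inner weights, since a one-bit projection is a threshold neuron. Bach [3] related random feature approximation to kernel eigenvalues, up to logarithmic factors. For threshold neurons with parameters on the $m$-sphere, Liu, Mao and Xu [12] obtained squared error $k^{-1-1/m}$ for smooth targets, with a logarithmic loss for random parameters. Mao and Xu [15] proved a lower bound of $k^{-1}$ times the minimal separation of the directions. This is sharp for antipodally quasi-uniform directions, and is typically $k^{-1-2/m}$ for independent ones. The exponent $1+1/m$ is therefore not new. These works fix the activation, whereas our subject is the dependence on $b$ and on the quantizer.

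In frame quantization, the squared error of any decoder is at least of order $k^{-2}$ at fixed $b$ [7]. The pseudo-inverse gives order $k^{-1}$ plus a floor [17]. Slawski and Li [21] found LM optimal for a particular linear estimator. Ang, Kim and Pilanci [1] adapted scalar quantizers to matrix multiplication, improving the constant in front of $4^{-b}$. Other recent work on regression from quantized data [9, 24] treats different estimators and quantization models.

**Contributions.** We first show that, without a rank restriction, no quantizer improves asymptotically on the bound of [11]. We then fix the rank at $m+1\ge 3$ and prove the following bounds on the worst-case approximation error, with constants depending only on $m$.

| Quantizer | Error | Range |
|---|---|---|
| Every monotone quantizer | $\gtrsim 4^{-b}k^{-1-1/m}$ | all $b,k$ |
| Soft-sign (Definition 2) | $\lesssim b^{1/m}\,4^{-b}k^{-1-1/m}$ | $k\ge Cb$ |
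| Uniform, with a narrow range | $\lesssim 2^{-4b/3}k^{-1-1/m}$ | $k\ge C2^{2bm/3}$ |
| Lloyd-Max | $\asymp 2^{-b}k^{-1}(2^b+k^{1/m})^{-1}$ | $k\ge Cb$ |

In particular, for large $k$, LM needs almost twice as many bits per projection as the soft-sign quantizer to reach the same error.

## 2 Preliminaries

**Problem setting.** We use the fixed-design model of [11]. The rows of $X\in\mathbb R^{n\times d}$ have unit norm, and $Y=X\beta+\epsilon$ with independent $N(0,\gamma)$ noise. The matrix $R\in\mathbb R^{d\times k}$ has independent standard normal entries. If $\hat Y$ is the OLS fit of $Y$ on the entrywise quantized matrix $Q(XR)$, the expected excess risk is

$$\frac1nE\|X\beta-\hat Y\|^2=A(Q;X,\beta)+\frac\gamma nE[\operatorname{rank}Q(XR)],\tag{1}$$

where

$$A(Q;X,\beta)=E_R\min_{w\in\mathbb R^k}\frac1n\|X\beta-Q(XR)w\|^2 .$$

The last term of (1) is at most $\gamma k/n$.

**Quantizers.** Let $b\ge1$ be an integer and $M=2^b$. A *$b$-bit quantizer* is a nondecreasing step function $Q:\mathbb R\to\mathbb R$ with at most $M$ values, called codes. Its borders are $t_j$, and its jump at $t_j$ is $J_j>0$. The LM quantizer $Q_{LM}$ minimizes the distortion $E(Z-Q(Z))^2$ for $Z\sim N(0,1)$. We write $D_b$ for the minimum.

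In [11], each code is also required to lie in its own cell. We drop this requirement, since the codes form a look-up table and do not affect storage. This strengthens our lower bounds. Proposition 2 gives an upper bound within the narrower class.

**Definition 1.** *(Worst-case error) $A_m(Q,k)$ is the supremum of $A(Q;X,\beta)$ over all $n$ and $d$, all designs with unit-norm rows and rank at most $m+1$, and all $\|\beta\|\le1$.*

Throughout, $m\ge2$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $m$. Proofs are in Appendix A.

## 3 Designs of Unrestricted Rank

We begin with the approximation term of the known bound.

**Theorem 1.** *[11, Theorem 6]. Let $\Sigma=X^TX/n$. There is a number $c_b$, depending only on $b$, such that*

$$A(Q_{LM};X,\beta)\le\frac1k\Big(\frac{\|\beta\|^2}{1-D_b}+c_b\,\beta^T\Sigma\beta\Big).$$

**Proposition 1.** *Fix a nonconstant $b$-bit quantizer $Q$. There are designs $X_k$ and unit vectors $\beta_k$ with $\beta_k^T\Sigma_k\beta_k\to0$ and*

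$$\liminf_{k\to\infty}k\,A(Q;X_k,\beta_k)\ge\frac{\operatorname{Var}Q(Z)}{(E[ZQ(Z)])^2}\ge\frac1{1-D_b}.$$

On these designs Theorem 1 is asymptotically an equality, and no other quantizer does better. Each sample has its own private direction, so the columns carry independent errors that OLS cannot cancel.

## 4 The Best Quantizer at Fixed Rank

**Theorem 2.** *For all $m\ge2$, all $b,k\ge1$ and every $b$-bit quantizer $Q$,*

$$A_m(Q,k)\gtrsim4^{-b}k^{-1-1/m}.$$

**Remark.** *The quantizer may depend on $k$ and $m$. The hard design consists of $n$ independent uniform points on the sphere $S^m$, with $n$ sufficiently large. The same holds for the lower bound in Theorem 4.*

The proof views each column as a function on $S^m$. Roughly, $k$ columns can cancel the spherical harmonics of degree up to $L=k^{1/m}$. We show that a monotone function with $M$ values keeps energy at least $c/(M^2L)$, relative to its linear part, above degree $L$. This energy is spread over too many dimensions to be cancelled.

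To approach the bound, we quantize a polynomial that rises as steeply as its degree allows. OLS cancels the nonlinear part of the polynomial, and the rounding error is concentrated in the narrow region where it rises. The construction combines the classical Jackson kernel with companding [4].

**Definition 2.** *(Soft-sign quantizer) For odd $\nu\ge1$, define the odd polynomial of degree $4\nu-3$*

$$G_\nu(z)=\nu\int_0^{z/2}\Big(\frac{\sin(\nu\arcsin y)}{\nu y}\Big)^4dy,\qquad|z|\le2 .$$

*The borders of $Q_{b,\nu}$ are those points $\frac{j}{\nu(M/2-|j|)}$, with $j$ an integer and $|j|<M/2$, that lie in $(-2,2)$. To assign a code to a cell, intersect it with $[-2,2]$ and evaluate $G_\nu$ at the endpoint farthest from zero.*

**Theorem 3.** *If $m\ge2$ and $k\ge Cb$, there is an odd $\nu\asymp(k/b)^{1/m}$ such that*

$$A_m(Q_{b,\nu},k)\lesssim b^{1/m}\,4^{-b}k^{-1-1/m}.$$

**Remark.** *The quantizer depends only on $b$, $k$ and $m$. For fixed $b$ and $\gamma$, taking $k\asymp n^{m/(2m+1)}$ in (1) gives excess risk $O(n^{-(m+1)/(2m+1)})$. Theorem 1 gives $O(n^{-1/2})$.*

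## 5 The Lloyd-Max Quantizer at Fixed Rank

**Theorem 4.** *If $m\ge2$ and $k\ge Cb$, then*

$$A_m(Q_{LM},k)\asymp\frac1{k\,2^b\,(2^b+k^{1/m})}.$$

*The lower bound holds for every $k\ge1$.*

There are two regimes. While $k^{1/m}\le2^b$, the LM rounding error oscillates too quickly to be cancelled, and the error is of order $4^{-b}/k$. Beyond that point the decay in $k$ improves, but the dependence on $b$ is only $2^{-b}$. Dividing by the bounds of Theorems 2 and 3 gives the loss of LM.

**Corollary 1.** *If $m\ge2$ and $k\ge Cb$, then, with the infimum over $b$-bit quantizers,*

$$b^{-1/m}\min\{2^b,k^{1/m}\}\lesssim\frac{A_m(Q_{LM},k)}{\inf_QA_m(Q,k)}\lesssim\min\{2^b,k^{1/m}\}.$$

The noise term of (1) vanishes as $n\to\infty$, so this separation also occurs in the full excess risk. An exponential separation remains when each code must lie in its own cell.

**Proposition 2.** *Let $m\ge2$ and $k\ge C2^{2bm/3}$. Let $Q$ have $2^b$ equal bins on $[-\eta,\eta]$ with midpoint codes, the two outer bins being extended to infinity. For a suitable $\eta\asymp2^{2b/3}k^{-1/m}$,*

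$$A_m(Q,k)\lesssim2^{-4b/3}k^{-1-1/m}.$$

For $k\ge C2^{bm}$, this quantizer beats LM by a factor of at least $c\,2^{b/3}$.

**Choice of $Q$.** Distortion is the right criterion for the designs of Section 3, but it can be misleading at fixed rank. When $k\ge C4^{bm}$, LM needs at least $2b-\frac1m\log_2b-C$ bits to match the $b$-bit soft-sign quantizer. Yet that quantizer is a multiple of the sign function outside $[-M/\nu,M/\nu]$. As $k\to\infty$ with $b$ fixed, its distortion after optimal rescaling tends to that of a single bit.

## 6 Concluding Remarks

At fixed rank, the error of QCLS depends on the part of the quantizer that polynomials of degree about $k^{1/m}$ cannot reproduce. Distortion also charges for low-degree terms that OLS removes.

We have not closed the factor $b^{1/m}$ between Theorems 2 and 3, which amounts to $O(\log b)$ bits. We also do not treat rank two or non-monotone codes, or determine the optimum when codes must lie in their cells. Our comparisons hold $k$ fixed rather than the total budget $kb$, and we do not track how the constants grow with the rank.

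## A Proofs of Theorems

### A.1 Technical Lemmas

**Notation.** We work in $L^2(S^m)$ with the uniform probability measure. For $r=su\in\mathbb R^{m+1}$ with $s=|r|$, put

$$\phi_r(x)=Q(r^Tx),\qquad f(x)=x_1,\qquad\kappa(s)=\int x_1Q(sx_1)\,dx .$$

Then $\langle f,\phi_r\rangle=\kappa(s)u_1$. For standard Gaussian $r$, the direction $u$ is uniform and independent of $s$. With $r_1,\dots,r_k$ independent and standard Gaussian, let

$$V=\operatorname{span}\{\phi_{r_i}\},\qquad a(Q,k)=E\operatorname{dist}(f,V)^2 .$$

**Spherical harmonics.** The following facts are standard [5, 22]. Let $\Pi_\ell$ project onto the harmonics of degree $\ell$, a space of dimension $N_\ell\asymp(1+\ell)^{m-1}$, and let $\Pi_{>L}=\sum_{\ell>L}\Pi_\ell$. Let $P_\ell=P^{(m)}_\ell$ be the Gegenbauer polynomial of $S^m$, with $P_\ell(1)=1$. The function $P_\ell(\cos\theta)$ is a convex combination of $\cos i\theta$ for $0\le i\le\ell$, and

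$$0\le1-P_\ell(\cos\theta)\le2\min(1,\ell\theta)^2,\qquad|P_\ell(\cos\theta)|\lesssim(\ell\sin\theta)^{-(m-1)/2}.\tag{2}$$

For $g_u(x)=g(u^Tx)$, the Funk–Hecke formula gives $\|\Pi_\ell g_u\|^2=N_\ell\langle g_u,P_\ell(u^T\cdot)\rangle^2$ and

$$\langle\Pi_\ell g_u,\Pi_\ell g_{u'}\rangle=\|\Pi_\ell g_u\|^2P_\ell(u^Tu'),\qquad E_u\langle g_u,\psi\rangle^2=\sum_\ell\frac{\|\Pi_\ell g_u\|^2}{N_\ell}\|\Pi_\ell\psi\|^2 .\tag{3}$$

For a uniform pair $(x,y)$ at geodesic distance $h\in(0,1]$, define

$$\mathcal E_h(g)=\tfrac12E(g(x)-g(y))^2=\sum_\ell(1-P_\ell(\cos h))\|\Pi_\ell g\|^2 .\tag{4}$$

**Lemma A1.** *$a(Q,k)\le A_m(Q,k)\le(m+1)\,a(Q,k)$.*

*Proof.* Suppose $(\xi_i,y_i)$ are i.i.d., with $y_i$ bounded and $\xi_i\in\mathbb R^k$ taking finitely many values. Then, almost surely,

$$\min_w\frac1n\sum_{i\le n}(y_i-w^T\xi_i)^2\longrightarrow\min_wE(y_1-w^T\xi_1)^2.\tag{5}$$

Indeed, restrict $w$ to the span of the values of positive probability. There $E\xi_1\xi_1^T$ is positive definite, and the strong law applies. Now take independent uniform rows on $S^m$ and $\beta=e_1$. Applying (5) conditionally on $R$, followed by Fatou's lemma, gives the first inequality.

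For the second, rotation invariance lets us assume $d=m+1$. Let $W(R)$ be the matrix of least Frobenius norm that minimizes $\int|x-WQ(R^Tx)|^2dx$. For orthogonal $O$ we have $W(OR)=OW(R)$. Hence $E_R|x-W(R)Q(R^Tx)|^2$ is the same for all $x\in S^m$, and equals its average $(m+1)a(Q,k)$. For any design, take $w=W(R)^T\beta$. ∎

**Lemma A2.** *Let $H=\{x:u^Tx>t\}$ with $|t|<1$, and let $\rho=\sqrt{1-t^2}$. Then:*

1. *$\int_Hu^Tx\,dx\asymp\rho^m$, and $\|\Pi_\ell1_H\|^2\lesssim\rho^{m-1}\min(\rho,1/\ell)^2$ for $\ell\ge1$.*
2. *$\|\Pi_\ell(u^T\cdot-t)_+\|^2\lesssim\ell^{-4}$ for $\ell\ge2$.*
3. *$\mathcal E_h(1_H)\asymp\rho^{m-1}\min(\rho,h)$.*

*Proof.* The density of $u^Tx$ is proportional to $(1-y^2)^{(m-2)/2}$. The Gegenbauer differential equation gives

$$\int_t^1P^{(m)}_\ell(y)(1-y^2)^{(m-2)/2}dy=\frac{\rho^m}mP^{(m+2)}_{\ell-1}(t).$$

Taking $\ell=1$ gives the first claim. By (2) on $S^{m+2}$,

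$$\|\Pi_\ell1_H\|^2\lesssim\ell^{m-1}\rho^{2m}\min\{1,(\ell\rho)^{-m-1}\},$$

which completes part 1. Integrating the identity once more in $t$ gives $\rho^{m+2}P^{(m+4)}_{\ell-2}(t)/(m(m+2))$, and part 2 follows in the same way.

For part 3, we may assume $t\ge0$ by taking complements. Generate $(x,y)$ on a uniform great circle. If the circle meets $H$ in an arc of length $\alpha\le\pi$, it contributes $\min(\alpha,h)/(2\pi)$ to $\mathcal E_h(1_H)$.

Let $\zeta$ be the distance from $u$ to the plane of the circle. Then $\zeta^2$ has the Beta$(\frac{m-1}2,1)$ law, so $\Pr(\zeta<z)=z^{m-1}$. The arc is nonempty exactly when $\zeta<\rho$, and then $\sin^2(\alpha/2)=(\rho^2-\zeta^2)/(1-\zeta^2)$. Thus $\alpha\le\pi\rho$ always, and $\alpha\ge\rho$ when $\zeta\le\rho/2$. ∎

Up to an additive constant, $\phi_{su}=\sum_jJ_j1_{H_j}$ almost everywhere. The sum runs over borders with $|t_j|<s$, and the caps $H_j$ have $\rho_j=(1-t_j^2/s^2)^{1/2}$. Put

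$$S(h)=\sum_jJ_j^2\rho_j^{m-1}\min(\rho_j,h).$$

The caps are nested, so the nonzero differences $1_{H_j}(x)-1_{H_j}(y)$ share one sign. Lemma A2 therefore gives

$$\kappa(s)\asymp\sum_jJ_j\rho_j^m,\qquad\mathcal E_h(\phi_{su})\ge\sum_jJ_j^2\mathcal E_h(1_{H_j})\asymp S(h)\ge h\sum_jJ_j^2\rho_j^m .\tag{6}$$

Let a bar denote the reflection that negates the first coordinate. Below, *even* and *odd* refer to this reflection. The target $f$ is odd, and the even part of $\phi_r$ is $\phi^e_r=(\phi_r+\phi_{\bar r})/2$. The next lemma combines this symmetry with the dual-basis calculation behind the negative second moment identity [23].

**Lemma A3.** *Let $v_i=\langle f,\phi_{r_i}\rangle$, $W_i=\operatorname{span}\{\phi^e_{r_j}:j\ne i\}$ and $\sigma_i=\operatorname{dist}(\phi^e_{r_i},W_i)$. With the convention $0/0=0$,*

$$a(Q,k)\gtrsim\big(1+kE[v_1^2/\sigma_1^2]\big)^{-1}.$$

*Proof.* Assume the expectation is finite. If $v_i\neq0$, let $\psi_i$ be the component of $\phi^e_{r_i}$ orthogonal to $W_i$, divided by $\sigma_i^2$. This function is even, has norm $1/\sigma_i$, and satisfies $\langle\psi_i,\phi_{r_j}\rangle=\delta_{ij}$. If $v_i=0$, set $\psi_i=0$.

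The function $g=f-\sum_iv_i\psi_i$ is orthogonal to $V$, and $\langle g,f\rangle=\|f\|^2$. Hence $\operatorname{dist}(f,V)^2\ge\|f\|^4/\|g\|^2$.

Replacing $r_i$ by $\bar r_i$ preserves the joint law and every $\psi_j$, and changes the sign of $v_i$ only. The cross terms of $\|g\|^2$ are integrable by Cauchy–Schwarz, so they have mean zero. Thus $E\|g\|^2=\|f\|^2+kE[v_1^2/\sigma_1^2]$, and Jensen's inequality finishes the proof. ∎

**Lemma A4.** *For each integer $L\ge1$ there is a set $\mathcal B_L\subset S^m$ with $E[u_1^21_{\mathcal B_L}(u)]\lesssim L^{-2}$ and the following property. Let $F=\sum_{\ell>L}F_\ell\Pi_\ell$ with $0\le F_\ell\le1$. Let $W$ be a finite-dimensional space of even functions, and let $P$ project orthogonally onto $FW$. For $u\notin\mathcal B_L$,*

$$\operatorname{dist}(\phi^e_{su},W)^2\ge\tfrac14\|F\phi_{su}\|^2-\|PF\phi_{su}\|^2 .$$

*Proof.* The sine of the angle between $u$ and $\bar u$ is $2|u_1|\sqrt{1-u_1^2}$. Let $\mathcal B_L$ be the set where this is at most $C/L$. On $\mathcal B_L$, either $|u_1|\lesssim1/L$ or $u$ lies within $O(1/L)$ of $\pm e_1$. So its weighted measure is $O(L^{-2}+L^{-m})$.

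Off $\mathcal B_L$, (2) gives $|P_\ell(u^T\bar u)|\le1/2$ for all $\ell>L$, provided $C$ is large. By (3), $\|F\phi^e_{su}\|^2\ge\|F\phi_{su}\|^2/4$. Since $F$ is a contraction,

$$\operatorname{dist}(\phi^e_{su},W)^2\ge\|F\phi^e_{su}\|^2-\|PF\phi^e_{su}\|^2 .$$

Finally, $F$ commutes with the reflection and $FW$ is even, so $PF\phi^e_{su}=PF\phi_{su}$. ∎

All our upper bounds follow from the next lemma. It uses the exchangeability of ridge leverage scores (compare [3, 19]) and the classical idea of Monte Carlo integration after subtracting an approximation [8].

**Lemma A5.** *Suppose $|Q|\lesssim1$ on $[-2,2]$ and $\kappa\gtrsim1$ on $[1,2]$. For $\ell\ge1$, let $T(\ell)>0$ be an upper bound on $E[\|\Pi_{>\ell}\phi_r\|^21\{1\le s\le2\}]$. Let $L=2^p$, where $p\ge0$ and $B\ge1$ are integers. There is $C_1=C_1(m)$ such that $k\ge C_1BL^m$ implies*

$$k\,a(Q,k)\lesssim\Theta:=T(L)+\sum_{j=1}^p2^j\,T(2^{-j}L)\,2^{-B2^{j-1}}+2^{-BL}.$$

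*Proof.* **Step 1: one batch.** Let $\chi_0,\dots,\chi_q$ be independent copies of $\phi_r1\{1\le s\le2\}$, and let $K=\sum_i\chi_i\otimes\chi_i$. Fix $\ell\ge1$ and $\lambda>0$, and put $N=\sum_{i\le\ell}N_i\lesssim\ell^m$. The eigenvalues of $K$ after the first $N$ sum to at most $\sum_i\|\Pi_{>\ell}\chi_i\|^2$. Therefore

$$\sum_i\langle\chi_i,(K+\lambda)^{-1}\chi_i\rangle=\operatorname{tr}K(K+\lambda)^{-1}\le N+\frac1\lambda\sum_i\|\Pi_{>\ell}\chi_i\|^2 .$$

By the Sherman–Morrison formula, the term $i=0$ equals $z/(1+z)$, where

$$z=\langle\chi_0,(K-\chi_0\otimes\chi_0+\lambda)^{-1}\chi_0\rangle\ge\lambda^{-1}\operatorname{dist}(\chi_0,\operatorname{span}_{i\ge1}\chi_i)^2 .$$

Exchangeability and Markov's inequality give

$$\Pr\big[\operatorname{dist}(\chi_0,\operatorname{span}_{i\ge1}\chi_i)^2>\lambda\big]\le2\big(N/q+T(\ell)/\lambda\big).\tag{7}$$

**Step 2: many batches.** Let $\pi_0=\Pr(1\le s\le2)$. For $0\le j\le p$, apply (7) with

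$$\ell_j=2^{-j}L,\qquad q_j=C2^j\ell_j^m,\qquad\lambda_j=C2^jT(\ell_j).$$

Choose the integer $C$ so that (7) is at most $\pi_02^{-j-3}$. Given the vector $su$ that generates $\chi_0$, the conditional probability of the event in (7) depends only on $s$, by rotation invariance. The values of $s$ for which it exceeds $1/2$ have probability at most $\pi_02^{-j-2}$. Removing them for every $j$ leaves a set $I\subset[1,2]$ with $\Pr(s\in I)\ge\pi_0/2$.

Let $V'$ be the span of the first $\lfloor k/2\rfloor$ features. Since $m\ge2$, we have $B2^jq_j\le CBL^m$. So for each $j$, these features contain $B2^j$ disjoint batches of size $q_j$. For any fixed $r$ with $s\in I$, independence of the batches gives

$$\Pr[\operatorname{dist}(\phi_r,V')^2>\lambda_j]\le2^{-B2^j}.$$

Split according to the first $j$ for which the squared distance is at most $\lambda_j$. If there is none, use $\|\phi_r\|\lesssim1$. This yields $E\operatorname{dist}(\phi_r,V')^2\lesssim\Theta$.

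**Step 3: averaging.** Put $\omega(r)=u_11\{s\in I\}/(\kappa(s)\Pr(s\in I))$, so that $|\omega|\lesssim1$. Since $E_u[u_1\phi_{su}]=\kappa(s)f$, we have $E[\omega(r)\phi_r]=f$.

Let $\hat f$ be the average of $\omega(r_i)\phi_{r_i}$ over the remaining $\lceil k/2\rceil$ features. Then $\operatorname{dist}(f,V)\le\operatorname{dist}(f-\hat f,V')$. Given $V'$, the projection of $\hat f-f$ onto $V'^\perp$ is an average of centered i.i.d. vectors. Hence

$$a(Q,k)\le\frac2kE[\omega(r)^2\operatorname{dist}(\phi_r,V')^2]\lesssim\frac\Theta k.\qquad∎$$

### A.2 Proof of Proposition 1

Let $k\ge2$, $\varepsilon=k^{-1/2}$, $d=n+1$ and $\beta=e_1$. Take rows $x_i=\sqrt\varepsilon\,\zeta_ie_1+\sqrt{1-\varepsilon}\,e_{i+1}$ with independent uniform signs $\zeta_i$. Then $\beta^T\Sigma\beta=\varepsilon$.

Condition on the first row $(g_1,\dots,g_k)$ of $R$. By (5), as $n\to\infty$ the error converges to that of predicting $\sqrt\varepsilon\,\zeta$ linearly from

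$$\xi_j=Q(\sqrt\varepsilon\,\zeta g_j+\sqrt{1-\varepsilon}\,Z_j),$$

where the $Z_j$ are independent standard normals.

Let $o_j=E[\zeta\xi_j]$, and let $\sigma_j^2$ be the variance of the part of $\xi_j$ that is even in $\zeta$. These even parts are independent. Separating odd and even parts and using Cauchy–Schwarz, we get for every $w$

$$E(\sqrt\varepsilon\,\zeta-w^T\xi)^2\ge\Big(\sqrt\varepsilon-\sum_jw_jo_j\Big)^2+\sum_jw_j^2\sigma_j^2\ge\frac{\varepsilon}{1+\sum_jo_j^2/\sigma_j^2}.$$

Put $\alpha=E[ZQ(Z)]>0$. The $t$-derivative of $EQ(t+\sqrt{1-\varepsilon}Z)$ tends to $\alpha$ as $(t,\varepsilon)\to0$. With probability tending to one, $\max_j|g_j|\le\log k$. On that event, uniformly in $j$,

$$o_j=\sqrt\varepsilon\,g_j(\alpha+o(1)),\qquad\sigma_j^2=\operatorname{Var}Q(Z)+o(1).$$

Since $\sum_jg_j^2/k\to1$ and $k\varepsilon\to\infty$, $k$ times the lower bound tends in probability to $\operatorname{Var}Q(Z)/\alpha^2$. Apply Fatou's lemma, take $n$ large for each $k$, and fix signs whose error is at least the average. This proves the first inequality.

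The best affine predictor of $Z$ from $Q(Z)$ is a $b$-bit quantizer with distortion $1-\alpha^2/\operatorname{Var}Q(Z)$. This is at least $D_b$, which proves the second. ∎

### A.3 Proof of Theorem 2

By Lemmas A1 and A3, it suffices to show $E[v_1^2/\sigma_1^2]\lesssim M^2k^{1/m}$. Write $r_1=su$ and $\phi=\phi_{su}$, and condition on $s,r_2,\dots,r_k$. We may assume $\kappa=\kappa(s)>0$.

**Step 1: no single degree carries much energy.** This step uses positivity of the jumps, in the spirit of the Cassels–Montgomery inequality for exponential sums [18]. Put $e_\ell=\frac12(1-P_\ell(\cos h))\|\Pi_\ell\phi\|^2$. Then $e_0=0$ and $\sum_\ell e_\ell=\mathcal E_h(\phi)/2$. Cauchy–Schwarz over the jumps, (2) and Lemma A2 give

$$e_\ell\lesssim M\sum_jJ_j^2\rho_j^{m-1}\min(1,\ell h)^2\min(\rho_j,1/\ell)^2\le M\sum_jJ_j^2\rho_j^{m-1}\min(\rho_j,h)^2\le MhS(h).$$

By (6), there is $C_2\ge1$ with $e_\ell\le C_2Mh\,\mathcal E_h(\phi)$ for all $\ell$.

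Given an integer $L\ge1$, take $h=1/(4C_2ML)$ and

$$F=\sum_{\ell>L}\Big(\frac{1-P_\ell(\cos h)}2\Big)^{1/2}\Pi_\ell,\qquad\mathcal Z=\|F\phi\|^2=\sum_{\ell>L}e_\ell .$$

Every $e_\ell$ is at most $\mathcal E_h(\phi)/(4L)$. Hence $\mathcal Z\ge\mathcal E_h(\phi)/4$ and $e_\ell\le\mathcal Z/L$. By (6), Cauchy–Schwarz and $\rho_j\le1$,

$$\mathcal Z\gtrsim h\sum_jJ_j^2\rho_j^{2m}\gtrsim\frac{h\kappa^2}M\asymp\frac{\kappa^2}{M^2L}.$$

**Step 2: the other columns rarely capture this energy.** Let $P$ project onto $FW_1$, which has dimension less than $k$. Summing (3) over an orthonormal basis of this space gives

$$E_u\|PF\phi\|^2\le k\sup_{\ell>L}\frac{e_\ell}{N_\ell}\lesssim\frac{k\mathcal Z}{L^m}.$$

By Lemma A4, $\sigma_1^2\ge\mathcal Z/8$ unless $u\in\mathcal B_L$ or $\|PF\phi\|^2>\mathcal Z/8$. Let $\Gamma=\kappa^2/\sigma_1^2$. Markov's inequality gives, for every $L\ge1$,

$$E_u\big[u_1^21\{\Gamma>CM^2L\}\big]\lesssim L^{-2}+kL^{-m}.$$

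**Step 3: summation.** Use this bound at $L=2^iL_0$, where $L_0=\lceil k^{1/m}\rceil$. Since $v_1^2/\sigma_1^2=u_1^2\Gamma$ and $m\ge2$,

$$E_u[v_1^2/\sigma_1^2]\lesssim M^2L_0\Big(1+\sum_{i\ge0}2^i(4^{-i}+2^{-im})\Big)\lesssim M^2k^{1/m}.\qquad∎$$

### A.4 Proof of Theorem 3

Take $B=2b$, and let $L$ be the largest power of two with $C_1BL^m\le k$. It exists when $k\ge2C_1b$. Let $\nu$ be the largest odd integer with $4\nu-3\le L$. Then $\nu\asymp L\asymp(k/b)^{1/m}$. Write $G=G_\nu$ and $Q=Q_{b,\nu}$.

The integrand defining $G$ is at most $\min\{1,(\nu|y|)^{-4}\}$. It is at least $(2/\pi)^4$ for $|y|\le1/\nu$. Thus, on $[-2,2]$,

$$0\le G'(z)\lesssim\nu(1+\nu|z|)^{-4},\qquad|G|\lesssim1,\qquad|G(z)|\gtrsim1\ \text{ for }|z|\ge\tfrac12 .$$

For $0<|z|\le2$, the value $Q(z)$ has the sign of $z$, and $|G(z)|\le|Q(z)|\le G(2)$. So the assumptions of Lemma A5 on $Q$ and $\kappa$ hold.

Let $\Psi(z)=\nu z/(1+\nu|z|)$. The borders satisfy $\Psi(t_j)=2j/M$, so $\Psi$ varies by at most $2/M$ on each cell intersected with $[-2,2]$. Also $G'(z)\lesssim\Psi'(z)(1+\nu|z|)^{-2}$. Integrating from $z$ to the outer endpoint of its cell gives

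$$|Q(z)-G(z)|\lesssim M^{-1}(1+\nu|z|)^{-2},\qquad|z|\le2 .$$

For $1\le s\le2$, the function $G(r^Tx)$ is a polynomial in $x$ of degree at most $L$. The variable $r^Tx$ has a bounded density because $m\ge2$. Therefore

$$\|\Pi_{>L}\phi_r\|^2\le\|\phi_r-G(r^T\cdot)\|^2\lesssim\frac1{M^2L}.$$

The jumps of $Q$ sum to $O(1)$, so Lemma A2 also gives $\|\Pi_\ell\phi_r\|\lesssim1/\ell$. We may thus take $T(L)=C/(M^2L)$, and $T(\ell)=C/\ell$ for other $\ell$. Lemma A5 yields

$$k\,a(Q,k)\lesssim\frac1{M^2L}+\frac1L\sum_{j\ge1}4^j2^{-B2^{j-1}}+2^{-BL}\lesssim\frac{M^{-2}+2^{-B}}L .$$

Since $2^{-B}=M^{-2}$, Lemma A1 completes the proof. ∎

### A.5 Proof of Theorem 4

Let $Q=Q_{LM}$ and $\tau(L)=1/(M(M+L))$. We use the following classical facts [6]. The optimal Gaussian quantizer has exactly $M$ codes and is unique, hence symmetric. Its codes are the centroids of their cells, its borders are midpoints of adjacent codes, and $D_b\lesssim M^{-2}$.

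**Step 1: the cells.** Let $\delta$ be the smallest positive code. We claim that

$$\delta\asymp1/M,\qquad J_j\ge2\delta,\qquad t_{j+1}-t_j\ge2\delta,\qquad|Q(z)-z|\le\delta e^{z^2/4}.\tag{8}$$

Let $\varphi$ be the normal density. Consider a cell with endpoints $0\le t<t'\le\infty$ and code $\mu$. For finite $z\in[\mu,t']$, the centroid condition gives

$$\varphi(z)(z-\mu)^2\le2\int_\mu^{t'}(y-\mu)\varphi(y)\,dy=2\int_t^\mu(\mu-y)\varphi(y)\,dy\le\varphi(t)(\mu-t)^2 .$$

The outer inequality is trivial for $z\in[t,\mu]$. By the midpoint condition, its left side at $z=t'$ equals its right side for the next cell. Induction from $t=0$ proves the last claim of (8). In particular, every point of $[0,1]$ is within $e^{1/4}\delta$ of a code, so $\delta\gtrsim1/M$.

Because $\varphi$ decreases on the cell, $\mu-t\le t'-\mu$. By induction, $\mu-t\ge\delta$ in every positive cell. This gives the bounds on jumps and gaps.

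Finally, a nonnegative variable with decreasing density is a mixture of uniforms on intervals $[0,y]$, so its variance is at least a third of its squared mean. Applied in each cell, this gives $D_b\ge\delta^2/3$, so $\delta\lesssim1/M$. This proves (8).

For $0<z\le2$, (8) gives $z\le Q(z)+e\delta\le(1+e)Q(z)$. Since $Q(z)$ is the nearest code, $|Q(z)|\le2|z|+\delta$ everywhere. Hence $\kappa\gtrsim1$ on $[1,2]$, and $\kappa(s)\lesssim1+s$ for all $s$.

**Step 2: the average tail.** We show that

$$E\|\Pi_{>L}\phi_r\|^2\lesssim\tau(L)\qquad(L\ge1).\tag{9}$$

Subtracting the linear function $r^Tx$ bounds the left side by $D_b$. This settles $L\le CM$.

Now let $x,y$ be at distance $h$, and put $Z=r^Tx$ and $Z'=r^Ty$. A border $t$ separates $Z$ from $Z'$ with probability at most $(h/\pi)e^{-t^2/2}$. Indeed, the projection of $r$ onto the plane of $x,y$ must be longer than $|t|$, and one of two uniformly distributed crossing points must lie on the arc from $x$ to $y$.

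If the separating borders are $t_i,\dots,t_j$, then $|Q(Z)-Q(Z')|=t_j-t_i+(J_i+J_j)/2$, and $t_j-t_i\le|Z-Z'|$. Moreover, (8) at $z=t_j$ gives $J_j^2e^{-t_j^2/2}\le4\delta^2$. Thus

$$E\,\mathcal E_h(\phi_r)\lesssim h^2+h\sum_jJ_j^2e^{-t_j^2/2}\lesssim h^2+h/M .$$

For $L>CM$, take $h=C/L$. By (2), $P_\ell(\cos h)\le1/2$ for all $\ell>L$, and (4) gives (9).

**Step 3: the upper bound.** Apply Lemma A5 with $T=C\tau$.

If $k^{1/m}\le CM$, take $L=1$ and $B=2b$. Then $k\,a(Q,k)\lesssim M^{-2}$.

Otherwise take $B=1$ and a power of two $L\asymp k^{1/m}$ with $L\ge M$. Since $\tau(2^{-j}L)\le2^j\tau(L)$ and $2^{-L}\lesssim L^{-2}\lesssim\tau(L)$, we get $k\,a(Q,k)\lesssim\tau(L)$.

In both cases $k\,a(Q,k)\lesssim\tau(k^{1/m})$, and Lemma A1 gives the upper bound.

**Step 4: the tail is spread out.** Let $\lambda_\ell=E\|\Pi_\ell\phi_r\|^2/N_\ell$. By (3), these are the eigenvalues of the kernel $E[\phi_r(x)\phi_r(y)]$. The Hermite expansion of $Q$ writes this kernel as $\sum_i\alpha_i^2(x^Ty)^i$.

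The degree-$\ell$ eigenvalue of $(x^Ty)^i$ is positive when $i-\ell$ is even and nonnegative, and is zero otherwise. By Rodrigues' formula, passing from $\ell$ to $\ell+2$ multiplies it by $(i-\ell)/(i+\ell+m+1)$; see [2]. Hence $\lambda_{\ell+2}\le\lambda_\ell$.

For $L\ge4$, the degrees in $(L/2,L]$ of either parity have total dimension $\gtrsim L^m$. Applying (9) at $\lfloor L/2\rfloor$ gives

$$\sup_{\ell>L}\lambda_\ell\lesssim\tau(L)L^{-m}.\tag{10}$$

**Step 5: every column has a large tail.** Let $h=c/((M+L)(1+s))$, with $c$ small enough that $sh<2\delta$ and $Lh\le1$. By (8), two points at distance at most $h$ are separated by at most one border. So the first inequality in (6) is an equality, and $\mathcal E_{h'}(\phi_r)\asymp S(h')$ for all $h'\le h$.

For $|y|\le1$ and $0<\varepsilon<1$, we have $1-\cos\varepsilon y\le2\varepsilon^2(1-\cos y)$. The same inequality then holds for $1-P_\ell(\cos\varepsilon h)$ and $1-P_\ell(\cos h)$ when $\ell\le L$, by the convex combination of cosines. By (4),

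$$\mathcal E_{\varepsilon h}(\phi_r)\le2\varepsilon^2\mathcal E_h(\phi_r)+2\|\Pi_{>L}\phi_r\|^2 .$$

On the other hand, $S(\varepsilon h)\ge\varepsilon S(h)$. Take $\varepsilon$ to be a small constant. Using (6) and $J_j\ge2\delta$, we obtain

$$\|\Pi_{>L}\phi_r\|^2\gtrsim S(h)\gtrsim h\delta\kappa(s)\asymp\frac{\tau(L)\kappa(s)}{1+s}.\tag{11}$$

**Step 6: the lower bound.** Write $r_1=su$, and factor $v_1^2/\sigma_1^2=\Omega\Gamma$ with

$$\Omega=u_1^2\kappa(s)(1+s),\qquad\Gamma=\frac{\kappa(s)}{(1+s)\sigma_1^2}.$$

For $L\ge4$, apply Lemma A4 with $F=\Pi_{>L}$ and $W=W_1$, and let $U=\|PF\phi_{r_1}\|^2$. Since $W_1$ is independent of $r_1$, (3) and (10) give $EU\lesssim k\tau(L)L^{-m}$.

By (11), $\Gamma\le C/\tau(L)$ unless $u\in\mathcal B_L$ or $U>c\tau(L)\kappa(s)/(1+s)$. For the second event, use $1\{y>1\}\le y^{3/4}$, followed by $\kappa(s)\lesssim1+s$ and Hölder's inequality:

$$E\big[\Omega\,1\{\Gamma>C/\tau(L)\}\big]\lesssim L^{-2}+E\Big[(1+s)^2\Big(\frac U{\tau(L)}\Big)^{3/4}\Big]\lesssim L^{-2}+(kL^{-m})^{3/4}.$$

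Take $L=2^iL_0$ with $L_0=4\lceil k^{1/m}\rceil$. We have $E\Omega\lesssim1$, $1/\tau(2^iL_0)\le2^i/\tau(L_0)$ and $3m/4>1$. Therefore

$$E[v_1^2/\sigma_1^2]\lesssim\frac1{\tau(L_0)}\Big(1+\sum_{i\ge0}2^i(4^{-i}+2^{-3im/4})\Big)\lesssim M(M+k^{1/m}).$$

Lemmas A3 and A1 complete the proof. ∎

### A.6 Proof of Proposition 2

Take $B=1$, and let $L$ be the largest power of two with $C_1L^m\le k$. Put $\eta=M^{2/3}/L$. The assumption on $k$ ensures $\eta\le1$. Rescaling the codes does not change $V$, so we work with $Q/\eta$. It is bounded by $1$, and its magnitude is at least $\frac12\min(|z|,1)$, with the sign of $z$. Thus Lemma A5 applies.

Let $\eta'=\eta(1-1/M)$. The function $Q/\eta$ differs by at most $M^{-1}1\{|z|\le\eta\}$ from the ramp

$$\eta^{-1}\big[(z+\eta')_+-(z-\eta')_+-\eta'\big].$$

By part 2 of Lemma A2, we may take $T(\ell)=C(\eta M^{-2}+\eta^{-2}\ell^{-3})$. Then

$$T(L)\asymp M^{-4/3}/L,\qquad T(2^{-j}L)\le8^jT(L),\qquad2^{-L}\lesssim L^{-3}\le M^{-4/3}/L .$$

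Lemmas A5 and A1 give $A_m(Q,k)\lesssim M^{-4/3}/(kL)$, as claimed. ∎
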